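\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PAV}{\operatorname{PAV}}

\title{Thiele's Trilemma: An Impossibility Theorem for\\ Anonymous, Dominance-Respecting Committee Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Each of Thiele's rules, PAV, Sequential PAV and Reverse Sequential PAV, satisfies two of three basic axioms: committee monotonicity, support monotonicity and independence of losers. We prove that the missing axiom cannot be recovered without abandoning proportionality. For every resolute, anonymous rule that satisfies all three and respects dominance between candidates, there is a $\delta>0$ such that a $\delta$-fraction of the voters, all approving only the same candidate, can be left without a seat however large the committee is. Such a rule therefore has proportionality degree zero and satisfies no constant approximation of Justified Representation. We assume no neutrality, continuity or consistency, and no particular behavior on party lists. Thiele's three rules and Approval Voting show that none of the three axioms, nor the representation requirement, can be dropped.
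\end{abstract}

\section{Introduction}

In 1895, Thiele gave three ways of electing a committee from approval ballots \cite{thiele,janson}. \emph{Proportional Approval Voting} (PAV) maximizes a harmonic score. \emph{Sequential PAV} (SeqPAV) pursues that score by adding candidates, and \emph{Reverse Sequential PAV} (RevSeqPAV) by eliminating them. On party lists, all three reduce to the D'Hondt method. On general ballots, each has a paradox of its own. Under PAV, a winner can be unseated by enlarging the committee. Under SeqPAV, a new voter who approves only winners can unseat one of them \cite{book,sff}. Under RevSeqPAV, a winner can be unseated by the withdrawal of a loser. The axioms that exclude these paradoxes are \emph{committee monotonicity}, \emph{support monotonicity} and \emph{independence of losers}.

Papasotiropoulos \cite{rev} recently showed that RevSeqPAV has proportionality degree zero: a cohesive group that deserves any given number of seats may receive none. His construction is an instance of the third paradox. The group's common candidates are eliminated because its members approve many other candidates, all of which go on to lose. If those losers withdraw, the group gets its seats. One would therefore like to repair the rule so that it ignores losers and keeps its two monotonicity properties. The repaired rule need not be exactly proportional; any positive guarantee would be an improvement.

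The closest earlier result is due to Bullinger, Dong, Lederer and Mehler \cite{bdlm}. They prove that a sequential rule violates participation, and even support monotonicity, if its selection step starts with an approval winner, is continuous, and is \emph{concurring}. The last condition prescribes, on certain profiles, that candidates who share more supporters with earlier winners be passed over. Their theorem covers the familiar sequential rules, but leaves open whether a rule built on another principle could be proportional. Dong and Lederer \cite{dl} combine independence of losers with a consistent form of committee monotonicity to characterize families of sequential rules. Other known impossibilities rely on strategyproofness \cite{peters}, perfect representation \cite{sff} or full Pareto optimality \cite{bf}, and they ask for representation at an exact quota.

\subsection{Contributions}

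We show that no such repair exists among resolute, anonymous rules that \emph{respect dominance}, meaning that a candidate is never elected while another one with a strict superset of its supporters is left out. The representation requirement that we use is very weak. \emph{Minimal representation} asks that for every $\beta>0$ there be \emph{some} committee size at which a $\beta$-fraction of the voters can always elect a candidate by approving that candidate alone.

Our main result (Theorem~\ref{thm:main}) is that no rule of this kind satisfies the three axioms together with minimal representation. Two group sizes already give a contradiction: if $s$ seats suffice to guarantee a seat to a share $\beta<\frac12$, then no number of seats suffices for the share $(1-2\beta)/(10s)$. Since only a qualitative guarantee is assumed, relaxing the quota does not help. Every such rule with the three axioms has proportionality degree zero, like RevSeqPAV, and fails every constant approximation of Justified Representation (Corollary~\ref{cor:degree}).

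We also obtain a no-show paradox that does not depend on how the next winner is chosen (Corollary~\ref{cor:noshow}). Unlike the theorem of \cite{bdlm}, it needs neither continuity nor concurrence. Conversely, that theorem applies to some rules that are not committee monotone, so neither result contains the other.

Finally, we show that any three of the four requirements are compatible (Theorem~\ref{thm:tight}). The witnesses are Thiele's rules and Approval Voting (AV), all of which are anonymous and respect dominance.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Committee & Support & Independence & Minimal\\
 & monotonicity & monotonicity & of losers & representation\\
\midrule
PAV       & no  & yes & yes & yes\\
SeqPAV    & yes & no  & yes & yes\\
RevSeqPAV & yes & yes & no  & yes\\
AV        & yes & yes & yes & no\\
\bottomrule
\end{tabular}
\end{center}

Proportionality on party lists alone would not give the impossibility: we exhibit an extension of the D'Hondt method that satisfies all three axioms (Theorem~\ref{thm:party}).

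\section{Preliminaries}

Candidates are drawn from an infinite universe. A \emph{profile} consists of a finite set $C$ of $m$ candidates, a set $N$ of $n$ voters, and a possibly empty ballot $A_i\subseteq C$ for each $i\in N$. The set of \emph{supporters} of $c$ is $N(c)=\{i\in N:c\in A_i\}$. An \emph{election} is a profile together with a committee size $1\le k<m$. A \emph{rule} $\R$ maps every election to one set of $k$ candidates, so all our rules are resolute. \emph{Deleting} a candidate removes it from $C$ and from all ballots, and keeps all voters.

A rule is \emph{anonymous} if its outcome depends only on $C$, $k$ and the multiset of ballots. Candidate $c$ \emph{dominates} $d$ if $N(d)\subsetneq N(c)$. A rule \emph{respects dominance} if, whenever it elects $d$, it also elects every candidate that dominates $d$. This is Pareto optimality restricted to exchanges of a single candidate.

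\begin{definition}
A rule satisfies the following axioms if the respective condition holds for every election, with outcome $W$.
\begin{description}
\item[Committee monotonicity.] If $k+1<m$, the outcome for committee size $k+1$ contains $W$.
\item[Support monotonicity.] After a voter with a nonempty ballot $X\subseteq W$ is added, the outcome contains $X$.
\item[Independence of losers.] If $k+1<m$, the outcome is still $W$ after a candidate outside $W$ is deleted.
\end{description}
\end{definition}

Our support monotonicity is the version with additional voters \cite{book,sff}. It is implied by \emph{participation}, which says that adding a voter with any ballot $X$ never decreases the number of elected members of $X$.

\begin{definition}
A \emph{bloc} for $c$ is a set of at least two voters whose ballot is $\{c\}$. A rule \emph{protects the share $\beta$ with $k$ seats} if, in every election with committee size $k$, it elects every candidate that has a bloc of at least $\beta n$ voters. It satisfies \emph{minimal representation} if it protects every share $\beta>0$ with some number of seats.
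\end{definition}

We will compare this requirement with two standard measures \cite{jr,degree}.

\begin{definition}
For $\alpha\in(0,1]$, a rule satisfies \emph{$\alpha$-Justified Representation} ($\alpha$-JR) if every group of at least $n/(\alpha k)$ voters with a commonly approved candidate contains a voter who approves a winner. A group is \emph{$\ell$-cohesive} if it has at least $\ell n/k$ voters and at least $\ell$ commonly approved candidates. The \emph{proportionality degree} of a rule at $\ell$ is the infimum, over all elections and $\ell$-cohesive groups, of the average number of winners approved by a member of the group.
\end{definition}

Let $H(t)=1+\frac12+\dots+\frac1t$ and $\PAV(S)=\sum_{i\in N}H(|A_i\cap S|)$. For $c\in S$, let
\[
\Delta_S(c)=\PAV(S)-\PAV(S\setminus\{c\})=\sum_{i\in N(c)}\frac1{|A_i\cap S|}.
\]
PAV returns a committee of maximum score. SeqPAV starts from $\emptyset$ and repeatedly adds the candidate that increases the score most. RevSeqPAV starts from $S=C$ and repeatedly removes a candidate that minimizes $\Delta_S$. AV elects the $k$ candidates with the most supporters. Ties are broken by a fixed order on the universe of candidates or, for PAV, on its finite subsets.

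\begin{example}
Let $k=1$, and suppose that five voters approve $\{a,b\}$, four approve $\{a,c\}$, three approve $\{b\}$ and three approve $\{c\}$. The values of $\Delta_C$ for $a,b,c$ are $4.5$, $5.5$ and $5$. RevSeqPAV removes $a$, then removes $c$, and elects $b$. If the loser $c$ is deleted beforehand, the values for $a$ and $b$ are $6.5$ and $5.5$, and $a$ is elected.
\end{example}

A committee monotone rule assigns to each profile a \emph{ranking} of $C$ whose first $k$ candidates are the outcome for size $k$. We say that $c$ is \emph{above} $d$ if it comes earlier in this ranking. If the rule respects dominance, every candidate is above those that it dominates.

\section{Incompatibility of the Three Axioms with Representation}

We first state the main result. Its proof follows three lemmas.

\begin{theorem}\label{thm:main}
Let $\R$ be a resolute, anonymous rule that respects dominance and satisfies committee monotonicity, support monotonicity and independence of losers. If $\R$ protects a share $\beta\in(0,\frac12)$ with $s$ seats, then it does not protect the share $(1-2\beta)/(10s)$ with any number of seats. In particular, $\R$ violates minimal representation.
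\end{theorem}

In the lemmas, $\R$ is as in the theorem, although support monotonicity is not yet needed. The first lemma will be used often, sometimes without mention.

\begin{lemma}\label{lem:prefix}
Deleting candidates that are ranked below position $k$ leaves the first $k$ positions unchanged.
\end{lemma}

\begin{proof}
Delete them one at a time, and apply independence of losers to each committee size up to $k$. If only $k$ candidates remain, they trivially form the top $k$.
\end{proof}

For $S\subseteq C$ and $U\subseteq S$, the \emph{$S$-cell} of $U$ is the set of voters $i$ with $A_i\cap S=U$. For distinct $c,d\notin S$, we say that $d$ \emph{outnumbers $c$ given $S$} if $d$ has at least as many supporters as $c$ in every $S$-cell, and at least two more in total. In that case $d$ also outnumbers $c$ given any subset of $S$. The next lemma says that, once the candidates in $S$ have been ranked, outnumbering has the same effect as dominance.

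\begin{lemma}\label{lem:out}
If $S$ is the set of candidates above $c$, then no candidate outnumbers $c$ given $S$.
\end{lemma}

\begin{proof}
Suppose that $d$ does. Delete all candidates outside $S\cup\{c,d\}$; then $c$ is still above $d$. In some $S$-cell, $d$ has more supporters than $c$. Let $V$ consist of $N(c)$ and one further voter from that cell. There is a set $V'\subsetneq N(d)$ that has as many voters as $V$ in every $S$-cell.

Add two new candidates $a,b$ with $N(a)=V$ and $N(b)=V'$. By dominance, $a$ is above $c$ and $d$ is above $b$, so the highest of the four is $a$ or $d$. It is not $d$, since deleting $a$ and $b$ would then leave $d$ above $c$. Hence it is $a$. Deleting $c$ and $d$ gives a profile on $S\cup\{a,b\}$ in which $a$ is above $b$.

The same argument with $N(a)=V'$ and $N(b)=V$ gives a profile on $S\cup\{a,b\}$ in which $b$ is above $a$. But $V\setminus V'$ and $V'\setminus V$ have equally many voters in every $S$-cell, so the two profiles have the same multiset of ballots. This contradicts anonymity.
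\end{proof}

\begin{lemma}\label{lem:transfer}
Consider a profile on $G\cup\{c,d\}$, where $c,d\notin G$. Suppose that, after $d$ is deleted, the set of candidates above $c$ is $B\subsetneq G$. If $d$ outnumbers $c$ given $B$, then $d$ is not last after $c$ is deleted.
\end{lemma}

\begin{proof}
If $c$ were above $d$ in the full profile, the set above $c$ would be $B$, contradicting Lemma~\ref{lem:out}. So $d$ is above $c$. If all of $G$ were above $d$, deleting $d$ would leave $c$ last. So some member of $G$ is below $d$, and it stays below $d$ when $c$ is deleted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\R$ protects $\beta$ with $s$ seats and $\delta=(1-2\beta)/(10s)$ with $K$ seats.

We begin with the idea. There will be $s$ similar candidates, called \emph{leaders}, and many \emph{followers}. We arrange that some follower $z$ is always above the lowest leader, and that $z$ can be ranked high only if a particular leader $g$ is above it. We then add voters who approve everybody down to the lowest leader, except $g$. Support monotonicity keeps $z$ in this top segment, and so $g$ stays there too, ahead of $z$. Yet $g$ is now the weakest leader, so the position of the lowest leader has improved. Ramsey's theorem lets us repeat this step more often than there are positions.

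\paragraph{Parameters.}
Let $q=\lceil 2/(1-2\beta)\rceil$. Then
\begin{equation}\label{eq:q}
\frac{q}{2q+4}\ge\beta\qquad\text{and}\qquad\frac1{(2q+4)s}\ge\delta .
\end{equation}
Let $M=qs2^sK$. By Ramsey's theorem \cite{ramsey}, there is an integer $Q$ such that every coloring of the $s$-element subsets of $\{1,\dots,Q\}$ with $M$ colors admits a set of $s+K$ elements whose $s$-element subsets all have the same color. Let $D=Q(Q+1)+2$. Let $L$ be $D$ plus the number of voters of type 6 in the table below; that number depends only on $s$, $K$ and $D$. Finally, let $u=q2^{s+2}L$.

\paragraph{The base voters.}
Let $G$ be a set of $s$ leaders. For each $T\subseteq G$ there are $K$ followers of \emph{class} $T$. We write $T_z$ for the class of $z$, and $F$ for the set of all followers. Given $r\in\{0,\dots,M-1\}$, the \emph{base voters} are as follows.

\begin{center}
\begin{tabular}{cllc}
\toprule
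Type & Range & Number of voters & Ballot\\
\midrule
1 & each $T\subseteq G$ & $(2M-2r-1)L$ & $T\cup F$\\
  &                     & $(2M+2r+1)L$ & $T$\\
2 &                     & $(M-r-1)u$   & $G\cup F$\\
  &                     & $(r+1)u$     & $G$\\
3 &                     & $ru$         & $F$\\
  &                     & $(M-r)u$     & $\emptyset$\\
4 & each $z\in F$       & $u$          & $T_z\cup\{z\}$\\
5 & each $g\in G$       & $Mu/(qs)$    & $\{g\}$\\
6 & each $Y\subseteq G\cup F$ & $D\sum_{z\in Y\cap F}|T_z|$ & $Y$\\
\bottomrule
\end{tabular}
\end{center}

The multiset of base ballots is unchanged if we permute the leaders and permute the classes of followers accordingly. Its restriction to $G$ does not depend on $r$.

We will add at most $D-2$ \emph{extra voters}. Types 2 and 3 have $Mu$ voters each. Types 1, 4 and 5 have at most $Mu/q$ voters each. Type 6 and the extra voters together number at most $L-2\le Mu/q$. Hence $n\le Mu(2q+4)/q$, and \eqref{eq:q} gives
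\begin{equation}\label{eq:shares}
Mu\ge\beta n\qquad\text{and}\qquad Mu/(qs)\ge\delta n .
\end{equation}
In particular, by type 5, every leader is among the first $K$ candidates.

\begin{claim}\label{cl:sponsor}
Consider the base voters together with at most $D-2$ arbitrary extra voters. If a follower $z$ is among the first $K$ candidates, then every leader outside $T_z$ is above $z$.
\end{claim}

Let $S$ be the set above $z$, and suppose that a leader $g\notin T_z$ is not in $S$. Since $|S|<K$, some follower $d$ of class $T_z\cup\{g\}$ is not in $S$. We compare $d$ and $z$ in an arbitrary $S$-cell. Voters of types 1, 2, 3 and 5 approve both or neither. The $u$ voters of type 4 who approve $d$ lie in the same $S$-cell as the $u$ who approve $z$, because $g\notin S$. In type 6, pair each ballot $Y$ that contains $z$ but not $d$ with $(Y\setminus\{z\})\cup\{d\}$. Both ballots belong to the same cell, the second is cast by $D$ more voters, and every cell contains such a pair. So $d$ leads by at least $D$ base voters in every cell, and by at least two after the extra voters are counted. This contradicts Lemma~\ref{lem:out} and proves the claim.

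\paragraph{The extra voters.}
Fix distinct candidates $h_1,\dots,h_Q$ and $p$, none of which is used as a follower. Let $I\subseteq\{1,\dots,Q\}$ have $s$ elements, and let $t=\max I$. An \emph{$I$-profile} consists of the base voters for $G=\{h_i:i\in I\}$ and of $t(t+1)\le D-2$ extra voters. For each $i\in I$, exactly $2i$ of the extra voters approve all leaders except $h_i$. The remaining extra voters approve all leaders. This is possible because $\sum_{i\in I}2i\le t(t+1)$. The extra voters may approve any followers. We call $h_t$ the \emph{newest} leader.

Deleting all followers from an $I$-profile gives a profile $P_I$ that, up to the names of the voters, depends only on $I$.

\paragraph{Choosing $r$.}
For $j\in\{0,\dots,M\}$, a \emph{$j$-probe} is the candidate $p$, added so that for every $T\subseteq G$ it has exactly
\[
x_j(T)=2(M-j)L+(M-j)u\,[T=G]+ju\,[T=\emptyset]
\]
supporters in the $G$-cell of $T$. Here $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. Types 1, 2 and 3 supply enough voters for this. By anonymity, the ranking of $P_I$ with a $j$-probe depends only on $I$ and $j$.

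\begin{claim}\label{cl:probe}
When added to $P_I$, a $0$-probe is last and an $M$-probe is not.
\end{claim}

The $Mu$ supporters of an $M$-probe approve no leader, so they form a bloc. By \eqref{eq:shares}, the probe is among the first $s$ of the $s+1$ candidates.

Now suppose that the set above a $0$-probe is $B\subsetneq G$, and take $g\in G\setminus B$. In the $B$-cell of $U$, the probe has $2ML\cdot2^{s-|B|}+Mu\,[U=B]$ supporters. The leader $g$ has exactly that many supporters of types 1 and 2 in this cell, and it has at least two further supporters of type 5 in total. So $g$ outnumbers the probe given $B$, contradicting Lemma~\ref{lem:out}. This proves the claim.

Color $I$ with the least $r\in\{0,\dots,M-1\}$ for which an $(r+1)$-probe is not last when added to $P_I$. By Claim~\ref{cl:probe}, this $r$ exists and an $r$-probe is last. By the choice of $Q$, there is a set $J$ of $s+K$ indices whose $s$-element subsets all have the same color. From now on, $r$ is this color, and we use the base voters for this $r$.

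Call an $I$-profile \emph{good, of depth $k$}, if $I\subseteq J$, the newest leader is in position $k$, and every extra voter approves every follower above the newest leader. Recall that necessarily $1\le k\le K$.

\begin{claim}\label{cl:good}
In a good profile of depth $k$, the set $W$ of the first $k$ candidates contains all leaders, and it contains a follower $z$ with $T_z\ne G$.
\end{claim}

Let $S$ be the set above the newest leader $h_t$, and suppose that another leader $h_i$ is not in $S$. By Claim~\ref{cl:sponsor}, the class of every follower in $S$ contains both $h_i$ and $h_t$. The symmetry that exchanges these two leaders can therefore be chosen to fix every member of $S$. So they have equally many base supporters in every $S$-cell. Among the extra voters, $2t$ approve $h_i$ but not $h_t$, and $2i\le2t-2$ approve $h_t$ but not $h_i$. All of these voters approve all of $S$, so they lie in one cell. Hence $h_i$ outnumbers $h_t$ given $S$, contradicting Lemma~\ref{lem:out}. Thus $G\subseteq W$.

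Next, let $B\subsetneq G$ be the set above an $(r+1)$-probe added to $P_I$, and let $d$ be a follower of class $G\setminus B$. In the $G$-cell of $T$, every follower has exactly
\begin{equation}\label{eq:y}
x_{r+1}(T)+L-u\,[T=\emptyset]\;=\;x_r(T)-L-u\,[T=G]
\end{equation}
supporters of types 1, 2 and 3. The $u$ supporters of $d$ of type 4 approve no member of $B$. By the left side of \eqref{eq:y}, $d$ therefore outnumbers an $(r+1)$-probe given $B$. By Lemma~\ref{lem:transfer}, $d$ is not last when our profile is restricted to $G\cup\{d\}$. Hence the leaders do not occupy the first $s$ positions of the full profile.

So the highest follower $z$ is above some leader. In particular, $z\in W$, and $z$ is not last when the profile is restricted to $G\cup\{z\}$. Suppose that $T_z=G$. Besides those counted in \eqref{eq:y}, $z$ has $u$ supporters of type 4, who lie in the $G$-cell of $G$, and at most $L-2$ other supporters. By the right side of \eqref{eq:y}, an $r$-probe outnumbers $z$ given $G$, and hence given every subset of $G$. By Lemma~\ref{lem:transfer}, an $r$-probe is then not last when added to $P_I$. This contradicts the choice of $r$ and proves the claim.

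\paragraph{Decreasing the depth.}
Consider a good $I$-profile of depth $k$, let $t=\max I$, and let $t'\in J$ be larger than $t$. Take $W$ and $z$ from Claim~\ref{cl:good}, and take a leader $h_i\notin T_z$. We construct a good $I'$-profile of smaller depth, where $I'=(I\setminus\{i\})\cup\{t'\}$.

First, add $t'(t'+1)-t(t+1)\ge2t'$ new extra voters, one at a time, each with the ballot $W\setminus\{h_i\}$. By support monotonicity for committee size $k$, all of $W\setminus\{h_i\}$ remains among the first $k$ candidates. This includes $z$, so $h_i$ is above $z$ by Claim~\ref{cl:sponsor}. Thus the first $k$ candidates still form the set $W$, and the position of $h_i$ is less than $k$.

Second, add the candidate $h_{t'}$. Its supporters are the base voters who approve $h_i$, all old extra voters, and all but $2t'$ of the new extra voters. It dominates $h_i$, so it is above $h_i$. By Lemma~\ref{lem:prefix}, the candidates above $h_{t'}$ form an initial segment of the previous ranking, and this segment does not contain $h_i$. So they all belong to $W$, and the position of $h_{t'}$ is less than $k$.

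Third, delete $h_i$. This does not change the ranking down to $h_{t'}$. The result is an $I'$-profile, in whose base ballots $h_{t'}$ has taken the place of $h_i$. All extra voters, old and new, approve all followers in $W$. So the profile is good, and its depth is less than $k$.

\paragraph{The contradiction.}
Let $I$ consist of the $s$ smallest elements of $J$. The $I$-profile in which all extra voters approve all followers is good, and its depth is at most $K$. Apply the step above $K$ times, using the other elements of $J$ in increasing order. The result is a good profile of depth at most $0$, which is impossible.
\end{proof}

The proof uses support monotonicity only for a voter who approves all winners but one, and no loser. The theorem therefore remains true if the axiom is restricted to such voters.

We now translate the result into the usual measures of proportionality.

\begin{corollary}\label{cor:degree}
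Let $\R$ be a resolute, anonymous rule that respects dominance and satisfies committee monotonicity, support monotonicity and independence of losers. Then $\R$ violates $\alpha$-JR for every $\alpha\in(0,1]$, and its proportionality degree is $0$ at every $\ell\ge1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, some share $\delta>0$ is not protected with any number of seats. So for every $k$ there is an election with committee size $k$ in which a losing candidate $c$ has a bloc $V$ of at least $\delta n$ voters. For $k\ge1/(\alpha\delta)$, this violates $\alpha$-JR.

For the second statement, take $k\ge2\ell/\delta$. Obtain $V'$ by removing one voter from $V$, so that $|V'|\ge\delta n/2$. Add $\ell-1$ candidates whose set of supporters is $V'$. They are dominated by $c$, so they are below $c$, and the outcome is unchanged by Lemma~\ref{lem:prefix}. The group $V'$ is $\ell$-cohesive and approves no winner.
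\end{proof}

\begin{corollary}\label{cor:noshow}
Every resolute, anonymous rule that respects dominance and satisfies committee monotonicity, independence of losers and minimal representation violates participation.
\end{corollary}

\begin{proof}
Participation implies support monotonicity, so this follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Tightness of the Incompatibility}

We now verify the table from the introduction. Its positive entries are known or elementary \cite{book}; we give the arguments for our resolute versions of the rules.

\begin{theorem}\label{thm:tight}
PAV, SeqPAV, RevSeqPAV and AV are anonymous and respect dominance. Of committee monotonicity, support monotonicity, independence of losers and minimal representation, they violate only the first, second, third and fourth, respectively.
\end{theorem}

\begin{proof}
Anonymity is clear. If $c$ dominates $d$, then $c$ has more supporters than $d$, a larger marginal gain while neither is selected, and a larger marginal loss while both remain. Also, replacing $d$ by $c$ raises the PAV score. So all four rules respect dominance. By Theorem~\ref{thm:main}, it remains to prove three properties for each rule. We use the fact that $\sum_{c\in S}\Delta_S(c)\le n$ for every $S$.
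\begin{description}
\item[PAV.] A new voter with ballot $X\subseteq W$ gives $W$ the largest possible increase in score. Deleting a loser leaves the scores of the remaining committees unchanged. In both cases $W$ stays optimal and no new committee becomes optimal. Now let $k>1/\beta$, and suppose that a loser has a bloc of at least $\beta n$ voters. Removing a suitable winner costs at most $n/k$, and adding that loser then gains at least $\beta n>n/k$, contradicting optimality.
\item[SeqPAV.] The sequence of selections does not depend on $k$, and it does not change when an unselected candidate is deleted. While a candidate with a bloc of at least $\beta n$ voters is unselected, each step gains at least $\beta n$. The total gain is at most $nH(k)$, so the candidate is elected whenever $\beta k>H(k)$.
\item[RevSeqPAV.] The sequence of removals does not depend on $k$. A new voter with ballot $X\subseteq W$ increases the losses of members of $X$ and changes no others, so the first $m-k$ removals stay the same. Every removed candidate has loss at most $n/(k+1)$. For $k\ge1/\beta$, a candidate with a bloc of at least $\beta n$ voters is therefore never removed.
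\item[AV.] The three axioms are immediate from the definition.\qedhere
\end{description}
\end{proof}

Minimal representation protects a bloc whatever the other voters do, and this matters. In a \emph{party-list profile}, any two ballots are equal or disjoint, and each distinct ballot is a party. The \emph{D'Hondt method} gives the $j$-th candidate of a party with $v$ voters the score $v/j$, and elects the $k$ candidates of highest score.

\begin{theorem}\label{thm:party}
There is a resolute, anonymous rule that respects dominance, satisfies committee monotonicity, support monotonicity and independence of losers, and agrees with the D'Hondt method on party-list profiles.
\end{theorem}

\begin{proof}
Write $c\succeq d$ if $c$ dominates $d$, or if $N(c)=N(d)$ and $c$ is no later than $d$ in the tie-breaking order. This is a partial order. Let $\nu(d)=|\{c:c\succeq d\}|$, and rank the candidates by the score $|N(d)|/\nu(d)$, breaking ties by the fixed order. The rule is anonymous and committee monotone, and it gives the D'Hondt scores on party lists. If $c\succeq d$ and $c\ne d$, then $c$ is above $d$, so dominance is respected.

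Add a voter with ballot $X$. If $d\in X$, then $|N(d)|$ increases and $\nu(d)$ does not. If $d\notin X$, then $|N(d)|$ is unchanged and $\nu(d)$ does not decrease. So no candidate outside $X$ overtakes a member of $X$, which gives support monotonicity.

Finally, delete a loser $c$. Only the scores of candidates $d$ with $c\succeq d$ change, and these are all losers. The new value of $\nu(d)$ is at least the old value of $\nu(c)$. So the new score of $d$ is at most the old score of $c$. Equality requires $N(d)=N(c)$, in which case $d$ is later than $c$ in the tie-breaking order. Hence $d$ stays below all winners.
\end{proof}

\section{Conclusions}

Among resolute, anonymous rules that respect dominance, guaranteeing a seat to blocs of every positive share requires giving up committee monotonicity, support monotonicity or independence of losers. Thiele's three methods realize these three choices. In particular, the dependence of RevSeqPAV on losing candidates, which drives its worst-case behavior, is shared by every such rule that has its two monotonicity properties and satisfies minimal representation.

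Several questions remain open. We do not know whether anonymity or respect for dominance can be removed from Theorem~\ref{thm:main}. The unprotected share in the theorem depends on the rule, and it may be that no share below $\frac12$ can be protected at all. That would be best possible, since AV protects every share above $\frac12$. Finally, our argument uses very large elections, and it would be useful to know how few voters and candidates suffice to force the conflict for exact Justified Representation.

\begin{thebibliography}{99}\small

\bibitem{jr} H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman and T.~Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{bf} P.~Becker and F.~Frank. Efficient and proportional approval ranking. arXiv:2612.35194, 2026.

\bibitem{bdlm} M.~Bullinger, C.~Dong, P.~Lederer and C.~Mehler. Participation incentives in approval-based committee elections. In \emph{Proceedings of AAAI}, 2024. arXiv:2312.08798.

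\bibitem{dl} C.~Dong and P.~Lederer. Characterizations of sequential valuation rules. In \emph{Proceedings of AAMAS}, 2023. arXiv:2302.11890.

\bibitem{janson} S.~Janson. Phragm\'en's and Thiele's election methods. arXiv:1611.08826, 2016.

\bibitem{book} M.~Lackner and P.~Skowron. \emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem{rev} G.~Papasotiropoulos. Reverse Sequential Proportional Approval Voting rule: Proportionality and approximation guarantees. arXiv:2609.35331, 2026.

\bibitem{peters} D.~Peters. Proportionality and strategyproofness in multiwinner elections. In \emph{Proceedings of AAMAS}, 2018. arXiv:2104.08594.

\bibitem{ramsey} F.~P.~Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, s2-30:264--286, 1930.

\bibitem{sff} L.~S\'anchez-Fern\'andez and J.~A.~Fisteus. Monotonicity axioms in approval-based multi-winner voting rules. In \emph{Proceedings of AAMAS}, 2019. arXiv:1710.04246.

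\bibitem{degree} P.~Skowron. Proportionality degree of multiwinner rules. In \emph{Proceedings of EC}, 2021. arXiv:1810.08799.

\bibitem{thiele} T.~N.~Thiele. Om flerfoldsvalg. \emph{Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger}, pages 415--441, 1895.

\end{thebibliography}
\end{document}
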